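# The Optimal Rate of Proximal First-order Methods for Sparse Recovery When the Distance to a Solution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several convex models of sparse recovery ask for the minimum of $H=h+g$, where $h$ is $L$-Lipschitz and both terms have computable proximity operators. Yu and Peng proved the error bound $(R^2+L^2(\log k+1))/(2k)$ after $k$ calls to each operator, where $R$ is the distance from the starting point to a solution. The logarithm is known to be removable, but the resulting bounds have order $LR/k$ only when a step size is tuned to the unknown $R$. We determine the best rate available without this tuning, including its constant. A restarted Peaceman–Rachford method that is not given $R$ has error $(1+o(1))LR/k$, up to an exponentially small term. No deterministic method improves the constant $1$, although the constant $1/2$ is attainable when $R$ is known. A second method attains $\mathcal O(LR/k)$ without being given $R$, $L$ or $k$.

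*Keywords:* Sparse recovery, Proximity operator, Parameter-free methods, Lower complexity bounds.

## 1. Introduction

**1.1. Background.** In compressed sensing, matrix completion and robust principal component analysis, one recovers a sparse or low-rank object by minimizing a norm over the points that fit the data. These models have the form

$$\text{minimize}\quad H(x)=h(x)+g(x), \tag{1}$$

where $h$ is the norm and $g$ is the indicator function of the constraint set. More generally, we let $h$ be convex and $L$-Lipschitz, and let $g$ be proper, convex and lower semicontinuous.

Let $x_1$ be the starting point, $x^*$ a solution and $R=\|x_1-x^*\|$. Yu and Peng [1, Theorem 3.1] combined extrapolation with a varying Moreau envelope of $h$ and obtained

$$H(x_{k+1})-H(x^*)\le \frac{R^2+L^2(\log k+1)}{2k} \tag{2}$$

with $k$ calls to each proximity operator. In applications $L$ is explicit, whereas $R$ depends on the object to be recovered. Our goal is to find the best bound that can replace (2) for a method that, like theirs, is not given $R$.

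**1.2. Related first-order methods.** Nesterov's smoothing [2] gives the rate $\mathcal O(1/k)$ with a parameter fixed in advance. Boţ and Hendrich [3] obtained $\mathcal O(\log k/k)$ with a varying parameter. Tran-Dinh [4, Theorem 1] removed the logarithm. For (1), his bound is

$$\frac{R^2}{2\gamma k}+\frac{3\gamma L^2}{2k}, \tag{3}$$

where the user chooses $\gamma>0$. Ergodic bounds of the same shape hold for Douglas–Rachford, Peaceman–Rachford and primal-dual splitting [5, 6, 7]. They have order $LR/k$ when $\gamma$ is comparable to $R/L$, and this order is optimal for deterministic methods [8]. Otherwise they lose a factor of order $\max\{R/(\gamma L),\gamma L/R\}$, which is unbounded. Faster asymptotic rates on a fixed problem [9] are not uniform over problems and do not remove this loss.

There are also rules that adapt the parameters of splitting methods during the run [10, 11, 12], but we know of no $\mathcal O(LR/k)$ guarantee for them on (1). Adaptation to $R$ has mainly been studied for gradient and subgradient oracles. The closest work is by Carmon and Hinder [13], who bisect over the step size at the cost of a doubly logarithmic factor in the number of calls. They later proved lower bounds on the price of adaptivity in the stochastic setting [14]. Accelerated distance-adaptive methods with logarithmic losses appear in [15].

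**1.3. Our contributions.** First, we give a method that uses $L$ and $k$, but not $R$, and returns $\hat x$ with

$$H(\hat x)-H(x^*)\le\frac{1+\mathcal O(k^{-1/3}\log^{2/3}k)}{k}\Big(LR+2^{-k}(R^2+L^2)\Big). \tag{4}$$

This holds for all $k$ above an absolute threshold, with an absolute implied constant. The ratio of (4) to (2) tends to zero uniformly in $L$ and $R$. The leading term is even smaller than $\sqrt3LR/k$, the value of (3) with the best $\gamma$.

Second, we prove that the leading constant in (4) is optimal among deterministic methods. It is twice a constant attainable with knowledge of $R$. We also prove that the additive term cannot be dropped.

Third, we give a method that receives none of $L$, $R$ and $k$, and has error $\mathcal O(LR/k)$ once $k$ exceeds a threshold polylogarithmic in $L$ and $R$.

The methods use Peaceman–Rachford splitting [16] and projections onto primal-dual half-spaces, as in projective splitting [17]. They also use exponential weights tilted by step sizes, an idea from MetaGrad [18]. The new ingredient is a choice of step size and restart point that makes one run useful, on average, for all guesses of $R$ at once. The lower bounds use a resisting oracle [19], an extension argument in the spirit of Debrunner and Flor [20], and Blackwell's approachability argument [21].

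**1.4. Organization.** Section 2 collects standard facts. Section 3 presents the two methods and their rates. Section 4 contains the lower bounds, with one proof deferred to Appendix A. Section 5 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a finite dimensional real Hilbert space, and let $\Gamma_0(\mathcal H)$ be the class of proper lower semicontinuous convex functions on it. We write $\mathbb B_r$ for the closed ball of radius $r$ about $0$, $\mathcal P_C$ for the projection onto $C$, and $t_+=\max\{t,0\}$.

**Definition 2.1.** For $f\in\Gamma_0(\mathcal H)$ and $\gamma>0$, the *Moreau envelope* is $f^\gamma(q)=\min_a\{f(a)+\|a-q\|^2/(2\gamma)\}$. The unique minimizer is denoted by $\operatorname{prox}_{\gamma f}(q)$.

Thus $a=\operatorname{prox}_{\gamma f}(q)$ exactly when $(q-a)/\gamma\in\partial f(a)$.

**Proposition 2.2** ([1, Proposition 2.5 and Lemma 3.1]). The envelope $f^\gamma$ is convex and differentiable, with $\nabla f^\gamma(q)=(q-\operatorname{prox}_{\gamma f}(q))/\gamma$. If $f$ is $L$-Lipschitz, then $f^\gamma\le f\le f^\gamma+\gamma L^2/2$.

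In the Lipschitz case $\|\nabla f^\gamma\|\le L$, since each such gradient is a subgradient of $f$.

**Theorem 2.3** (Sion [22]). Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. Let $F:X\times Y\to\mathbb R$ be continuous, convex in its first argument and concave in its second. Then $\min_X\sup_YF=\sup_Y\min_XF$.

## 3. Efficient first-order methods for an unknown distance

### 3.1. The first method: the optimal constant

The building block is a short Peaceman–Rachford run whose first reflection is modified.

**Algorithm 1** The block $\mathrm{PR}(x,w,\gamma,n)$

1. Set $p_1=x+\gamma w$ and $\tau=2n-1$.
2. For $i=1,\dots,n$, compute
$$a_i=\operatorname{prox}_{\gamma h}(p_i),\qquad u_i=\frac{p_i-a_i}{\gamma},\qquad q_i=\begin{cases}a_1-\gamma w,&i=1,\\ a_i-\gamma u_i,&i>1,\end{cases}$$
$$b_i=\operatorname{prox}_{\gamma g}(q_i),\qquad v_i=\frac{q_i-b_i}{\gamma},\qquad p_{i+1}=b_i-\gamma v_i.$$
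3. Average the pairs $(a_i,u_i)$ with weights $(1,2,\dots,2)/\tau$ to get $(\bar a,\bar u)$. Average the pairs $(b_i,v_i)$ with weights $(2,\dots,2,1)/\tau$ to get $(\bar b,\bar v)$.
4. Return $\bar a$, $\bar b$, $s=\bar u+\bar v$, $d=\bar b-\bar a$ and the affine function
$$\ell(y,z)=\langle s,x-y\rangle+\langle d,z-w\rangle-\frac\tau2\Big(\gamma\|s\|^2+\frac{\|d\|^2}{\gamma}\Big).$$

The main method keeps a primal-dual pair $(y_j,z_j)$ and a progress counter $\Psi_j$ for each guess $r_j$ of $R$. Guesses with less progress have more influence on the next block.

We state the method for $x_1=0$ and $L=1$. In general, apply it to $h(x_1+\cdot)/L$ and $g(x_1+\cdot)/L$ and translate the output back.

The inputs are numbers $0<r_-\le r_+$ and integers $m\ge4$, $n\ge1$. Put

$$M=1+\lceil m\log(m^2r_+/r_-)\rceil,\qquad J=\lceil m^2+12m\log M\rceil,\qquad r_j=r_-e^{(j-1)/m}\quad(1\le j\le M),$$

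$$\tau=2n-1,\qquad \eta=\frac{2}{m^2\tau},\qquad \bar\eta=e^{1/m}\eta,\qquad \omega(t)=t+r_-+\frac{t^2}{r_+}.$$

Note that $r_M\ge m^2r_+$ and $\log M\ge1$. We do not assume that $R\in[r_-,r_+]$.

**Algorithm 2** The restarted method for model (1)

1. Run $\mathrm{PR}(0,0,r_M,n)$ to get $(\bar a^0,\bar b^0,s^0,d^0,\ell_0)$. Set $y_j=z_j=0$ and $\Psi_j=0$ for all $j$.
2. For $i=1,\dots,J$:
   - Let $\pi$ be the probability vector with $\pi_j\propto e^{-m\Psi_j/10}$.
   - Find the unique $\gamma>0$ for which the numbers $\lambda_j=2\pi_j\gamma/(r_j+\gamma)$ sum to $1$. Set $(x,w)=\sum_j\lambda_j(y_j,z_j)$.
   - Run $\mathrm{PR}(x,w,\gamma,n)$ to get $(\bar a^i,\bar b^i,s^i,d^i,\ell_i)$. If $s^i=d^i=0$, return $\hat a=\hat x=\bar b^i$.
   - For each $j$, set
$$V_j=\eta r_j-\ell_i(y_j,z_j),\qquad G_j=r_j^2\|s^i\|^2+\|d^i\|^2,\qquad \alpha_j=\frac{(V_j)_+}{G_j},\qquad \Delta_j=\frac{(V_j)_+^2}{2G_j},$$
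$$y_j\leftarrow\mathcal P_{\mathbb B_{r_j}}(y_j-\alpha_jr_j^2s^i),\qquad z_j\leftarrow\mathcal P_{\mathbb B_1}(z_j+\alpha_jd^i),\qquad \Psi_j\leftarrow\Psi_j+\Delta_j.$$
3. Choose a probability vector $\theta=(\theta_0,\dots,\theta_J)$ minimizing the convex function
$$\Phi(\theta)=\sum_i\theta_i\ell_i(0,0)+\Big\|\sum_i\theta_id^i\Big\|+\frac{r_+}{4\bar\eta}\Big(\Big\|\sum_i\theta_is^i\Big\|-\bar\eta\Big)_+^2-\bar\eta r_-.$$
Return $\hat a=\sum_i\theta_i\bar a^i$ and $\hat x=\sum_i\theta_i\bar b^i$.

The analysis rests on three lemmas. The first is a variant of the usual ergodic estimate for splitting methods; compare [5].

**Lemma 3.1.** For $h,g\in\Gamma_0(\mathcal H)$ and all $y,z\in\mathcal H$, the output of Algorithm 1 satisfies

$$h(\bar a)+g(\bar b)+\langle z,d\rangle-H(y)\le\ell(y,z)\le\frac1{2\tau}\Big(\frac{\|y-x\|^2}{\gamma}+\gamma\|z-w\|^2\Big). \tag{5}$$

*Proof.* The second inequality is Young's inequality. For the first, put $P=y+\gamma z$ and $Q=y-\gamma z$. Then

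$$4\gamma\langle u_i-z,a_i-y\rangle=\|p_i-P\|^2-\|a_i-\gamma u_i-Q\|^2,$$
$$4\gamma\langle v_i+z,b_i-y\rangle=\|q_i-Q\|^2-\|p_{i+1}-P\|^2.$$

Let $E(y,z)$ be the sum of these $2n$ inner products with the weights of Step 3. Since $u_i\in\partial h(a_i)$ and $v_i\in\partial g(b_i)$, convexity shows that the left side of (5) is at most $E(y,z)$. The terms $\langle z,y\rangle$ cancel, so $E$ is affine with gradient $(-s,d)$.

With $\tilde q=a_1-\gamma u_1$, telescoping gives

$$4\gamma\tau E=\|p_1-P\|^2-\|p_{n+1}-P\|^2+2\|q_1-Q\|^2-\|\tilde q-Q\|^2-\|q_n-Q\|^2.$$

The point $q_1$ is the midpoint of $\tilde q$ and $x-\gamma w$. Therefore

$$4\gamma\tau E(y,z)\le\|x+\gamma w-P\|^2+\|x-\gamma w-Q\|^2=2\|y-x\|^2+2\gamma^2\|z-w\|^2.$$

At $(y,z)=(x-\tau\gamma s,\,w+\tau d/\gamma)$, this inequality reads $E(x,w)\le\ell(x,w)$. The affine functions $E$ and $\ell$ have the same gradient, so $E\le\ell$ everywhere. ♯

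If $R>0$ is known and $h$ is $L$-Lipschitz, one can run $\mathrm{PR}(x_1,0,R/L,k)$. Maximizing (5) over $z\in\mathbb B_L$ then gives the benchmark

$$H(\bar b)-H(x^*)\le\frac{LR}{2k-1}. \tag{6}$$

The next lemma shows that every block advances the guesses on average.

**Lemma 3.2.** Let $\mu=m^{-2}$ and $\Lambda=m/10$. In each round of Step 2 of Algorithm 2 that does not return,

$$\sum_j\pi_je^{-\Lambda\Delta_j}\le1-(1-4\Lambda\mu)\Lambda\mu. \tag{7}$$

*Proof.* Drop the round index, and note that $\tau\eta=2\mu$. Put

$$t_j=\frac{r_j}{r_j+\gamma},\qquad \sigma_1=\tau\|s\|,\qquad \sigma_2=\frac{\tau\|d\|}{\gamma},\qquad \sigma=\sqrt{\sigma_1^2+\sigma_2^2},\qquad \nu=\min\Big\{1,\frac{4\mu}{\sigma^2}\Big\}.$$

The choice of $\gamma$ gives

$$\sum_j\pi_jt_j=\sum_j\pi_j(1-t_j)=\frac12,\qquad \sum_j\lambda_jr_j=\gamma. \tag{8}$$

Consider the trial steps $\tilde\alpha_j=\nu\tau/(r_j+\gamma)$, and define

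$$Z_j=\frac{\tilde\alpha_j^2G_j}{2}=\frac{\nu^2}2\big(t_j^2\sigma_1^2+(1-t_j)^2\sigma_2^2\big),\qquad X_j=\tilde\alpha_jV_j-Z_j.$$

We first bound the mean of $X_j$ from below. Since $\ell$ is affine,

$$\sum_j\lambda_jV_j=\eta\gamma-\ell(x,w)=\eta\gamma+\frac{\gamma\sigma^2}{2\tau}.$$

Also $\pi_j\tilde\alpha_j=\nu\tau\lambda_j/(2\gamma)$, so $\sum_j\pi_j\tilde\alpha_jV_j=\nu(\mu+\sigma^2/4)$. By (8) and $0<t_j<1$, we have $\sum_j\pi_jZ_j\le\nu^2\sigma^2/4$. Hence, in both cases of the definition of $\nu$,

$$\sum_j\pi_jX_j\ge\nu\mu+\nu(1-\nu)\frac{\sigma^2}4=\mu. \tag{9}$$

We next bound each $X_j$ from above. We have $\nu\sigma^2\le4\mu$, and therefore $\nu\sigma\le2/m$ and $Z_j\le2\mu$. Moreover $\|y_j\|\le r_j$ and $\|z_j\|\le1$, so $\|x\|\le\gamma$ by (8), and $\|w\|\le1$. Since

$$V_j=\eta r_j+\langle s,y_j-x\rangle+\langle d,w-z_j\rangle+\frac{\gamma\sigma^2}{2\tau}$$

and $m\ge4$, it follows that

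$$X_j\le\nu\Big(2\mu t_j+\sigma_1+2\sigma_2+(1-t_j)\frac{\sigma^2}2\Big)\le\frac2{m^2}+\frac{2\sqrt5}{m}\le\frac5m.$$

In particular, $\Lambda X_j\le1/2$.

Finally, $\Delta_j=\max_{\alpha\ge0}(\alpha V_j-\alpha^2G_j/2)$. Testing $\alpha=0,\tilde\alpha_j,2\tilde\alpha_j$ gives $\Delta_j\ge\max\{0,X_j,2X_j-4\mu\}$. We claim that

$$1-e^{-\Lambda\Delta_j}\ge(1-4\Lambda\mu)\Lambda X_j. \tag{10}$$

For $X_j\le0$ this is clear, because $4\Lambda\mu=0.4/m<1$. For $0<X_j\le8\mu$ it follows from $1-e^{-t}\ge t-t^2/2$. For $X_j>8\mu$ we have $\Delta_j\ge3X_j/2$, and we use $1-e^{-3t/2}\ge t$ on $[0,1/2]$. This last inequality holds by concavity, since $e^{-3/4}<1/2$.

Averaging (10) with the weights $\pi_j$ and using (9) proves (7). ♯

**Lemma 3.3.** If Algorithm 2 reaches Step 3, then

$$\min_{0\le i\le J}\ell_i(y,z)\le\bar\eta\,\omega(\|y\|)\qquad\text{for all }y\in\mathcal H,\ z\in\mathbb B_1.$$

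*Proof.* The sum $\sum_je^{-\Lambda\Psi_j}$ starts at $M$, and each round multiplies it by the left side of (7). After $J$ rounds, every $j$ therefore satisfies

$$m^2\Psi_j\ge J\Big(1-\frac{0.4}m\Big)-10m\log M\ge m^2+2m\log M-0.4m-4.8\log M>m^2.$$

Thus $\Psi_j>1$.

Fix $j$, and suppose that some $(y,z)\in\mathbb B_{r_j}\times\mathbb B_1$ has $\ell_i(y,z)\ge\eta r_j$ for all $1\le i\le J$. The quantity

$$D_j=\frac{\|y_j-y\|^2}{2r_j^2}+\frac{\|z_j-z\|^2}2$$

is initially at most $1$. In round $i$ we have $\langle s^i,y_j-y\rangle+\langle d^i,z-z_j\rangle\ge V_j$. Expanding the squares and using nonexpansiveness of the projections, we find that $D_j$ decreases by at least $\alpha_jV_j-\alpha_j^2G_j/2=\Delta_j$. At the end $0\le D_j\le1-\Psi_j<0$, a contradiction. Hence $\min_i\ell_i<\eta r_j$ on $\mathbb B_{r_j}\times\mathbb B_1$.

If $\|y\|\le r_M$, take the least $j$ with $r_j\ge\|y\|$. Then $r_j\le\max\{r_-,e^{1/m}\|y\|\}$, and the claim follows. If $\|y\|>r_M$, then (5) gives

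$$\ell_0(y,z)\le\frac{\|y\|^2}{\tau r_M}\le\frac{\eta\|y\|^2}{r_+},$$

which again proves the claim. ♯

We can now state the main upper bound.

**Theorem 3.1.** Let $h,g\in\Gamma_0(\mathcal H)$, $x_1\in\mathcal H$, $L>0$ and $0<r_-\le r_+$.

(a) Algorithm 2 calls each proximity operator at most $(J+1)n$ times. For every $y\in\mathcal H$,

$$h(\hat a)+g(\hat x)+L\|\hat x-\hat a\|-H(y)\le\bar\eta L\,\omega(\|y-x_1\|). \tag{11}$$

(b) There is an absolute constant $C$ with the following property. For $k\ge2$, let

$$\Theta=\log k+\log\log(3r_+/r_-),\qquad \delta=(\Theta^2/k)^{1/3},$$

and suppose that $C\delta\le1$. Then the inputs $m=\lceil(k\Theta)^{1/3}\rceil$ and $n=\lfloor k/(J+1)\rfloor$ are valid, use at most $k$ calls to each operator, and give $\bar\eta\le(1+C\delta)/k$. If $h$ is $L$-Lipschitz, then for every minimizer $x^*$, with $R=\|x_1-x^*\|$,

$$H(\hat x)-H(x^*)\le\frac{(1+C\delta)L}{k}\Big(R+r_-+\frac{R^2}{r_+}\Big). \tag{12}$$

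In particular, the choice $r_\pm=2^{\pm k}L$ gives (4).

*Proof.* (a) Assume $x_1=0$ and $L=1$. If the method returns early, then $\ell_i\equiv0$ and (11) follows from (5). Otherwise, maximizing over $z$, then over the direction of $y$, and then over $\|y\|$ shows that

$$\Phi(\theta)=\sup_{y\in\mathcal H,\ z\in\mathbb B_1}\Big\{\sum_i\theta_i\ell_i(y,z)-\bar\eta\,\omega(\|y\|)\Big\}.$$

The expression in braces is affine in $\theta$ and concave in $(y,z)$. Theorem 2.3 and Lemma 3.3 give $\min\Phi\le0$. Average the first inequality of (5) with the minimizing weights. By convexity,

$$h(\hat a)+g(\hat x)+\langle z,\hat x-\hat a\rangle-H(y)\le\bar\eta\,\omega(\|y\|)\qquad(z\in\mathbb B_1).$$

Maximizing over $z$ proves (11).

(b) We have $\Theta\ge\log2$. When $\delta$ is below a small absolute constant, it follows that $4\le m\le k$ and $\log M=\mathcal O(\Theta)$. The numbers $1/m$, $\Theta/m$ and $m^2/k$ are then all $\mathcal O(\delta)$. Hence $J+1=m^2(1+\mathcal O(\delta))$ and $(J+1)/k=\mathcal O(\delta)$, so $n\ge1$. Since $\tau\ge2k/(J+1)-3$,

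$$\bar\eta\le\frac{e^{1/m}(J+1)}{m^2\big(k-\frac32(J+1)\big)}=\frac{1+\mathcal O(\delta)}k.$$

If $h$ is $L$-Lipschitz, then $h(\hat x)\le h(\hat a)+L\|\hat x-\hat a\|$, and (11) yields (12). For $r_\pm=2^{\pm k}L$ we have $\Theta=\mathcal O(\log k)$, which gives (4). ♯

The method uses no function values. Apart from the proximal calls, it needs $\mathcal O(k+JM)$ vector operations, $\mathcal O(J+M)$ stored vectors, $J$ scalar root computations and one explicit convex program in $J+1$ variables.

For sparse recovery, one may take $L=\sqrt N$ for the $\ell_1$ norm on $\mathbb R^N$ and for the nuclear norm on $\mathbb R^{N\times N}$. For the objective $\|X\|_*+\lambda\|S\|_1$ on pairs of $N\times N$ matrices, one may take $L=\sqrt{N+\lambda^2N^2}$. The projections onto the constraint sets are derived in [1, Lemma 3.4 and Appendix A]. The output $\hat x$ is feasible, because it is an average of points of $\operatorname{dom}g$.

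### 3.2. The second method: no problem parameters

The algorithm in [1] needs neither $L$ nor $k$. We now remove both inputs at the cost of a constant factor. This is possible because (11) holds for any positive guess $\hat L$ in place of $L$, and one gradient of the Moreau envelope tests whether the guess was adequate.

**Algorithm 3** The parameter-free method for model (1)

Let $K_0$ be a sufficiently large absolute integer. For $K=K_0,2K_0,4K_0,\dots$, perform the following epoch with a budget of $K$ calls to each operator.

1. Set $r_\pm=2^{\pm\sqrt K}$, $\beta=4^{-\sqrt K}/K$, $\hat L=2^{-\sqrt K}$ and $k'=k_0=\lceil K^{1/4}\rceil$.
2. While at least $k'+1$ calls remain, run Algorithm 2 from $x_1$ as in Theorem 3.1(b), with constant $\hat L$ and budget $k'$. Charge $k'+1$ calls and apply the following test.
   - If $\|\nabla h^\beta(\hat x)\|\le\hat L$, accept $\hat x$ with score $\hat L/k'$, and double $k'$.
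   - Otherwise, double $\hat L$ and reset $k'=k_0$.
3. Output the accepted point of least score, or $x_1$ if there is none.

Let $x_{k+1}$ be the output of the last epoch completed within $k$ calls to each operator.

**Theorem 3.2.** Let $h$ be $L$-Lipschitz with $L>0$, and let $R=\|x_1-x^*\|>0$ for a minimizer $x^*$. For every $k\ge\max\{K_0,\,4(\log_2L)^2,\,4(\log_2R)^2\}$,

$$H(x_{k+1})-H(x^*)\le\frac{1000\,LR}{k}.$$

*Proof.* In an epoch, each run has $\Theta=\mathcal O(\log K)$ and $k'\ge K^{1/4}$. Choose $K_0$ so that, for all $K\ge K_0$, every run has $C\delta\le1$ and $2k_0(2\sqrt K+2)\le K/5$.

The last completed epoch has $K>k/4$. Hence $L$ and $R$ lie in $[2^{-\sqrt K},2^{\sqrt K}]$, so $\omega(R)\le3R$ and $\beta L^2\le LR/K$. For an accepted point, Proposition 2.2 gives

$$h(\hat x)\le h^\beta(\hat x)+\frac{\beta L^2}2\le h(\hat a)+\hat L\|\hat x-\hat a\|+\frac{\beta L^2}2.$$

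By (11), its error is at most $6R\hat L/k'+LR/K$.

A rejection implies $\hat L<L$. The successive guesses $\hat L_j$ are therefore below $2L$. There are at most $2\sqrt K+2$ of them, and their sum is below $4L$.

Let $\bar k_j$ be the largest budget accepted with $\hat L_j$, or $0$ if there is none. The runs with this guess, including the final rejected or unaffordable one, cost at most $8\bar k_j+2k_0$. The total of these costs exceeds $K$, so $\sum_j\bar k_j\ge K/10$.

The least score is thus at most $\sum_j\hat L_j/\sum_j\bar k_j\le40L/K$. The output has error at most $241LR/K\le964LR/k$. ♯

## 4. Lower complexity bounds

A *method of budget $k$* is a deterministic procedure that makes at most $2k$ queries and then returns a point $\hat x$. A query is a triple $(f,q,\gamma)$ with $f\in\{h,g\}$, $q\in\mathcal H$ and $\gamma\ge0$. The answer is $(a,u,f(a))$, where

$$u\in\partial f(a),\qquad a+\gamma u=q.$$

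For $\gamma>0$, this is a proximal call together with a function value. For $\gamma=0$, it is a value and a subgradient chosen by the oracle. The order of the queries, the step sizes and the intermediate computations are unrestricted. We may assume that no query is repeated, and we normalize $x_1=0$ and $L=1$.

We build the hard instance while the method runs. When it stops, we append queries with $\gamma=0$ to both functions at $\hat x$ and at $0$. We then pad with arbitrary queries to reach a fixed total $K\ge2k+4$. Assume that $\dim\mathcal H\ge4K$.

In this section $\eta,\zeta>0$ and $\Gamma\ge2$ are parameters with $2K\zeta<\eta$. The oracle keeps a finite nonempty set of *live radii* $r>0$, from which it may discard elements. Each radius carries vectors $p_r$ and $w_r$, initially zero. The point $rp_r$ is a possible minimizer, and $w_r$ is a possible subgradient of $h$ there.

Each answer is stored as a *record* $(a,u,\phi)$. Put $\varsigma=1$ for records of $h$ and $\varsigma=-1$ for records of $g$. After $t$ queries we require the following, for all records $(a,u,\phi)$ and $(a',u',\phi')$ of the same function and all live $r,r'$:

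$$\|u\|\le1,\qquad \phi+\langle u,a'-a\rangle\le\phi',\qquad \langle p_r,w_{r'}\rangle=0, \tag{13}$$

$$\phi+\langle u,rp_r-a\rangle\le-(\eta-t\zeta)r,\qquad \varsigma\langle w_r,a\rangle-t\zeta r\le\phi. \tag{14}$$

Before answering $(f,q,\gamma)$, the oracle makes a *move*. It chooses sets $\mathcal I,\mathcal W$ of live radii and numbers $\xi,\chi>0$. It takes orthonormal vectors $e,e'$ orthogonal to $q$, to all recorded vectors and to all earlier move directions. These vectors exist because $\dim\mathcal H\ge4K$. It then adds $\xi e$ to $p_r$ for $r\in\mathcal I$, and $\chi e'$ to $w_r$ for $r\in\mathcal W$.

The move is *admissible* if:

- **(A1)** every live $r\notin\mathcal I$ has $r\le\gamma/\Gamma$, and every live $r\notin\mathcal W$ has $r\ge\Gamma\gamma$;
- **(A2)** $\xi\chi>2\eta$ and $\Gamma\zeta\ge\max\{\chi^2/2,\ \eta^2\xi^2/(\xi^2\chi^2-4\eta^2)\}$;
- **(A3)** after the move, $\|w_r\|\le1-\chi$ for every live $r$.

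**Lemma 4.1.** Suppose that (13)–(14) hold after $t$ queries, and that the oracle makes an admissible move for the next query $(f,q,\gamma)$. Then there is a new record of $f$ with $a+\gamma u=q$ such that (13)–(14) hold with $t+1$.

The proof is in Appendix A.

**Lemma 4.2.** Suppose that (13)–(14) hold after all $K$ queries, and that a live radius $r$ has $\|p_r\|,\|w_r\|\le1$. Then there are convex $1$-Lipschitz functions $h,g$ consistent with all the answers such that $R=\operatorname{dist}(0,\operatorname{Argmin}H)$ satisfies

$$(\eta-2K\zeta)r\le R\le r,\qquad H(\hat x)-\min H\ge2(\eta-2K\zeta)R. \tag{15}$$

*Proof.* Put $\epsilon=(\eta-K\zeta)r$. Define each of $h$ and $g$ as the maximum of $\varsigma\langle w_r,\cdot\rangle-\epsilon$ and the affine functions $\phi+\langle u,\cdot-a\rangle$ of its records. Both are convex and $1$-Lipschitz.

Since $\epsilon\ge K\zeta r$, conditions (13)–(14) give $f(a)=\phi$ and $u\in\partial f(a)$ for every record of $f$. The method, run on this pair, therefore makes the same queries and returns the same $\hat x$.

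We have $H\ge-2\epsilon$ everywhere, with equality at $rp_r$ by (13)–(14). Thus $R\le r$. Each of $0$ and $\hat x$ is a recorded point of both functions, so (14) gives $H\ge-2K\zeta r$ at these two points. Both have error at least $2(\eta-2K\zeta)r$. This proves the bound on $H(\hat x)$. It also proves the lower bound on $R$, because $H$ is $2$-Lipschitz. ♯

**Theorem 4.1.** Write $R=\operatorname{dist}(0,\operatorname{Argmin}H)$.

(a) For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every $k\ge C_\varepsilon$ and every method of budget $k$, there are convex $1$-Lipschitz functions $h,g$ on $\mathbb R^{12k}$ such that

$$1\le R\le k^{C_\varepsilon},\qquad H(\hat x)-\min H\ge(1-\varepsilon)\frac Rk.$$

(b) For every $k\ge4$ and every method of budget $k$, there are convex $1$-Lipschitz functions $h,g$ on $\mathbb R^{12k}$ such that

$$1\le R\le\exp(\exp(\mathcal O(k))),\qquad H(\hat x)-\min H\ge\frac{R}{16\sqrt{2k+4}}.$$

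*Proof.* (a) Fix an integer $B\ge4$, and put

$$T=\Big\lceil\frac{2k+4}{B^3}\Big\rceil,\quad K=B^3T,\quad c=\frac{2B}{(B+6)K},\quad \eta=\frac c2\Big(1-\frac1B\Big),\quad \zeta=\frac c{4BK},\quad \Gamma=4B^3K.$$

For large $k$ we have $4K\le12k$. Start with the radii $\Gamma^{2i}$, $1\le i\le B^{B^3}$.

Divide the queries into $B^3$ phases of length $T$. At the start of a phase, split the live radii, in increasing order, into $B$ consecutive groups of equal size. Only one group will be kept at its end. Radii in the same group always make the same moves, so all live radii carry the same vectors when a phase begins.

For a query with parameter $\gamma$, let $j$ be the group containing the smallest live radius above $\gamma/\Gamma$. If there is no such radius, let $j=B$. Let $\mathcal I$ be the union of groups $j,\dots,B$, and let $\mathcal W$ be the union of groups $1,\dots,j$. Set

$$\xi^2=c\sqrt{\frac j{B+1-j}},\qquad \chi^2=c\sqrt{\frac{B+1-j}j}.$$

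Successive radii have ratio $\Gamma^2$, so (A1) holds. Condition (A2) follows from

$$\xi\chi=c,\qquad \xi^2,\chi^2\le c\sqrt B,\qquad c^2-4\eta^2\ge c^2/B,\qquad \Gamma\zeta=B^2c.$$

It remains to choose the surviving groups so that the vectors stay short. Averaged over the $B$ groups, one move increases each of $\|p_r\|^2$ and $\|w_r\|^2$ by

$$\frac cB\sqrt{j(B+1-j)}\le\frac{c(B+1)}{2B}.$$

Put $S=cT(B+1)/(2B)$. After $l$ phases, let

$$E_l=(\|p_r\|^2-lS,\ \|w_r\|^2-lS)\in\mathbb R^2$$

for the surviving radii. At the end of the next phase, each group offers one value of $E_{l+1}-E_l$. These $B$ vectors have a componentwise nonpositive mean, and each has squared norm at most $2c^2T^2B$.

Following Blackwell [21], keep a group with $\langle(E_l)_+,E_{l+1}-E_l\rangle\le0$, where positive parts are taken componentwise. Then

$$\|(E_{l+1})_+\|^2\le\|(E_l)_++E_{l+1}-E_l\|^2\le\|(E_l)_+\|^2+2c^2T^2B.$$

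Hence $\|(E_l)_+\|\le\sqrt2\,cK/B$ for all $l\le B^3$. At every moment, including the interior of a phase, every live radius therefore satisfies

$$\|p_r\|^2,\ \|w_r\|^2\le B^3S+\frac{\sqrt2\,cK}B+cT\sqrt B\le\frac{cK}2\Big(1+\frac5B\Big)=\frac{B+5}{B+6}.$$

Since $\chi^2\le c\sqrt B\to0$ as $k\to\infty$, condition (A3) holds for large $k$.

Lemmas 4.1 and 4.2 now give an instance with

$$H(\hat x)-\min H\ge\frac{2(B-2)}{(B+6)K}\,R,\qquad 1\le\frac{(B-2)\Gamma^2}{(B+6)K}\le R\le\Gamma^{2B^{B^3}}.$$

Here $K\le2k+4+B^3$. Choosing first $B$ and then $C_\varepsilon$ large proves (a).

(b) Put $K=2k+4$, $\eta=1/(16\sqrt K)$, $\zeta=\eta/(4K)$ and $\Gamma=8K^{3/2}$, so that $\Gamma\zeta=1/8$. Start with the radii $\Gamma^{2i}$, $1\le i\le2^{K+1}-1$.

For each query, at most one radius lies strictly between $\gamma/\Gamma$ and $\Gamma\gamma$. Keep the larger of the two sets of live radii $\{r\le\gamma/\Gamma\}$ and $\{r\ge\Gamma\gamma\}$. At least one radius survives all $K$ queries.

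If the first set is kept, take $\mathcal I=\emptyset$, let $\mathcal W$ contain all live radii, and set $(\xi,\chi)=(1/2,1/(2\sqrt K))$. If the second is kept, exchange $\mathcal I$ with $\mathcal W$ and $\xi$ with $\chi$. In both cases $\xi\chi=4\eta$, and $\|p_r\|,\|w_r\|\le1/2$ throughout. Conditions (A1)–(A3) hold, and (15) gives the claim. ♯

Part (b) shows that no method of budget $k$ has error $\mathcal O(LR/k)$ uniformly over all $R>0$. Some additive term in (4), and some threshold in Theorem 3.2, is therefore necessary.

Part (a) identifies the minimax constant. Let $\mathcal E_k(\kappa)$ be the infimum, over methods of budget $k$ that know $L$ and $\kappa$, of the worst value of $(H(\hat x)-\min H)/(LR)$. The worst case is taken over all instances of (1), in all dimensions, for which $R=\operatorname{dist}(x_1,\operatorname{Argmin}H)$ lies in $[1,\kappa]$.

**Corollary 4.3.** If $\log\kappa_k/\log k\to\infty$ and $\log\log\kappa_k=o(\sqrt k)$, then

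$$\lim_{k\to\infty}k\,\mathcal E_k(\kappa_k)=1.$$

*Proof.* The lower bound is Theorem 4.1(a). For the upper bound, use (12) with $r_-=1/k$ and $r_+=k\kappa_k$. Then $\delta\to0$, and $\omega(R)\le(1+2/k)R$ on $[1,\kappa_k]$. ♯

By contrast, (6) gives $\mathcal E_k(1)\le1/(2k-1)$.

## 5. Conclusions

When the distance to a solution of (1) is unknown over a wide range, the optimal deterministic error after $k$ calls to each proximity operator is $(1+o(1))LR/k$. This replaces the bound (2) of Yu and Peng and removes the tuning required by (3). Compared with the tuned bound (6), it loses a factor of two, and this loss cannot be avoided.

These are oracle complexity results. The methods keep more vectors than the method of [1], return averages, and have not been tested numerically. We have not determined the best lower-order term, the best constant when $L$ and $k$ are also unknown, or the effect of randomization.

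## Appendix A

*Proof of Lemma 4.1.* We treat $f=h$. For $f=g$, replace $w_r$ and $e'$ by their negatives.

The directions $e,e'$ are orthogonal to each other and to all earlier vectors. The move therefore preserves (13)–(14) for the old records of both functions, and increasing $t$ only weakens (14). Below, $p_r$ and $w_r$ denote the vectors after the move.

Let $\mathcal A$ consist of the affine functions

$$\phi_i+\langle u_i,\cdot-a_i\rangle\quad\text{(old records of }h),\qquad \langle w_r,\cdot\rangle-(t+1)\zeta r\quad(r\text{ live}).$$

Let $\mathcal U$ consist of the pairs

$$(a_i,\phi_i)\quad\text{(old records of }h),\qquad \big(rp_r,\,-(\eta-(t+1)\zeta)r\big)\quad(r\text{ live}).$$

It suffices to find $u\in\mathbb B_1$ such that

$$F(u;A,y,\psi):=A(q-\gamma u)+\langle u,y-q+\gamma u\rangle-\psi\le0 \tag{16}$$

for all $A\in\mathcal A$ and $(y,\psi)\in\mathcal U$. Indeed, put $a=q-\gamma u$ and $\phi=\max_{A\in\mathcal A}A(a)$. Then $A(a)\le\phi$ for all $A\in\mathcal A$, and $\phi+\langle u,y-a\rangle\le\psi$ for all $(y,\psi)\in\mathcal U$. These are exactly the inequalities required of the new record.

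The function $F$ is convex in $u$ and affine in $(A,y,\psi)$. By Theorem 2.3, it is enough to satisfy (16) separately for each $A\in\operatorname{conv}\mathcal A$ and $(y,\psi)\in\operatorname{conv}\mathcal U$.

Fix two such convex combinations. Let $\mu_r$ and $\lambda_r$ be the weights that they give, respectively, to the elements indexed by $r$. Put

$$\bar\mu=\sum_r\mu_r\le1,\qquad \mu'=\sum_{r\notin\mathcal W}\mu_r,\qquad \rho=\sum_r\lambda_rr,\qquad \rho'=\sum_{r\notin\mathcal I}\lambda_rr.$$

For individual elements of $\mathcal A$ and $\mathcal U$, conditions (13)–(14) give these upper bounds on $A(y)-\psi$:

| | old point | point of radius $r$ |
|---|---|---|
| old affine function | $0$ | $-\zeta r$ |
| affine function of radius $r'$ | $-\zeta r'$ | $\eta r-\zeta r-\zeta r'$ |

Averaging with the product weights yields

$$A(y)-\psi\le\eta\bar\mu\rho-\zeta\rho-\zeta\sum_r\mu_rr. \tag{17}$$

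Let $w=\nabla A$, and choose

$$u=w+v,\qquad v=-\bar\mu\Big(\frac\eta\xi\,e+\frac\chi2\,e'\Big).$$

Condition (A3) gives $\|w\|\le1-\bar\mu\chi$, and (A2) gives $\|v\|\le\bar\mu\chi$. Hence $u\in\mathbb B_1$. Moreover,

$$F=A(y)-\psi+\langle v,\,y-q+\gamma w+\gamma v\rangle.$$

By orthogonality,

$$\langle v,y-q\rangle=-\eta\bar\mu(\rho-\rho'),\qquad \langle v,w\rangle=-\frac{\chi^2}2\bar\mu(\bar\mu-\mu'),\qquad \|v\|^2=\bar\mu^2\Big(\frac{\eta^2}{\xi^2}+\frac{\chi^2}4\Big).$$

Put $\vartheta=\chi^2/4-\eta^2/\xi^2$, which is positive by (A2). Combining these identities with (17), we obtain

$$F\le\big[\eta\bar\mu\rho'-\gamma\vartheta\bar\mu^2-\zeta\rho\big]+\Big[\frac{\gamma\chi^2}2\mu'-\zeta\sum_r\mu_rr\Big].$$

By (A1), $\gamma\mu'\le\Gamma^{-1}\sum_r\mu_rr$. The second bracket is therefore nonpositive by (A2).

Condition (A1) also gives $\rho'\le\gamma/\Gamma$. If $\gamma=0$, then $\rho'=0$ and the first bracket is nonpositive. If $\gamma>0$, then

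$$\eta\bar\mu\rho'-\gamma\vartheta\bar\mu^2\le\frac{\eta^2\rho'^2}{4\gamma\vartheta}\le\frac{\eta^2\xi^2}{\xi^2\chi^2-4\eta^2}\cdot\frac{\rho'}\Gamma\le\zeta\rho,$$

again by (A2). Thus $F\le0$. ♯
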